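\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{df}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\def\ve{\varepsilon}
\def\da{{\partial a}}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\ind{{\mathbb I}}
\def\cE{{\mathcal E}}
\def\cT{{\mathcal T}}
\def\Av{\operatorname{Av}}
\def\cov{\operatorname{cover}}

\begin{document}

\title{Counting good truth assignments of randomly signed $k$-SAT formulae
on bounded-degree hypergraphs, for large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Montanari and Shah approximated the log-partition function of a uniformly
random $k$-SAT formula at clause densities up to about $2k^{-1}\log k$. We show
that, for large $k$, it is enough for the \emph{signs} of the literals to be
random, and that the degrees may then reach the asymptotic satisfiability
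threshold. Let $0<\ve<1/2$ and $k\ge k_0(\ve)$. Take any $k$-uniform hypergraph
of maximum degree at most $(1-\ve)k2^k\log 2$, and negate each literal
independently with probability $1/2$. At every inverse temperature
$\beta\le 2^{\ve^2k/25}$, a deterministic algorithm running in almost linear
time computes the logarithm of the partition function with vanishing relative
error, with high probability. Nothing is assumed about girth, expansion or the
intersections of clauses. The constant $\log 2$ is optimal for our estimator.
The proof establishes exponential decay of correlations on average over the
signs. It does not cover hard constraints ($\beta=\infty$).
\end{abstract}

\section{Introduction}

\noindent{\bf Setup and Problem Statement.}
A $k$-SAT formula $F$ on $N$ variables consists of a hypergraph and a choice of
signs. The hypergraph $H$ is a list of $M$ clauses, each clause $a$ having a set
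$\da\subseteq[N]$ of $k$ variables. Different clauses may have the same set. The
\emph{degree} of a variable is the number of clauses that contain it. The signs
of $a$ are given by the one pattern $s_a\in\{0,1\}^{\da}$ that violates $a$. For
$x\in\{0,1\}^N$, write $x_a$ for the restriction of $x$ to $\da$, and let
$E(x)$ count the clauses with $x_a=s_a$. The partition function at inverse
temperature $\beta\ge0$ is
\[
Z(\beta,F)=\sum_{x\in\{0,1\}^N}e^{-\beta E(x)} .
\]
We say that $F$ is \emph{randomly signed} if, given $H$, the patterns $s_a$ are
independent and uniform. Random $k$-SAT at density $\alpha$ is the special case
in which $H$ consists of $\lfloor\alpha N\rfloor$ independent uniform $k$-sets.

The main theorem of Montanari and Shah \cite{MS} approximates $\log Z(\beta,F)$
for random $k$-SAT, within any fixed relative error, when
$\alpha<\alpha_*(k)=(2+o_k(1))k^{-1}\log k$. They suggested that the result
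should extend to some non-random formulae. We study the problem when an
adversary picks $H$ and the signs are drawn afterwards. Such a formula may
contain a linear number of short cycles and small dense pieces, and there need
not be any tree to compare it with.

\vspace{.1in}
\noindent{\bf Related Previous Work.}
For uniformly random formulae much has been learned since \cite{MS}. Chatterjee
et al.\ \cite{CCG} determined the exponential order of the number of solutions
in the Gibbs uniqueness regime. Coja-Oghlan, M\"uller and Ravelomanana
\cite{CMR} justified Belief Propagation (BP) for large $k$, nearly up to the
satisfiability threshold, assuming replica symmetry. For large $k$,
approximation schemes for the number of solutions were found at exponentially
large densities by Galanis et al.\ \cite{GGGY}, and up to $2^k/{\rm poly}(k)$ by
Chen et al.\ \cite{CLW}. Recently He, Li and Yang \cite{HLY} reached the
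condensation threshold $2^k\log2-\frac32\log2+o_k(1)$. All these results use the
randomness of the hypergraph.

For an arbitrary hypergraph, the guarantees we know of come from the worst-case
theory begun by Moitra \cite{Moitra}. Liu et al.\ \cite{LWY} approximately count
solutions when $4e2^{-k}(D+1)^2\le1$, where every clause meets at most $D$
others. This forces all degrees to be below $2^{k/2}$. With worst-case signs,
approximate counting of solutions is NP-hard from degree of order $2^{k/2}$
onwards \cite{BGG}. Random signs on a fixed hypergraph have also been studied
for a different task, the refutation of much denser formulae \cite{Feige,GKM}.

\vspace{.1in}
\noindent{\bf Overview of Results.}
For $k\ge k_0(\ve)$ and $\beta\le2^{\ve^2k/25}$, we approximate $\log Z$ for
randomly signed formulae on \emph{every} hypergraph of maximum degree at most
$(1-\ve)k2^k\log2$ (Theorem \ref{thm:main}). On a regular hypergraph this is
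clause density $(1-\ve)2^k\log2$, whereas at density $2^k\log 2$ or more the
formula is unsatisfiable with high probability, by the first moment bound. The
degree is exponentially larger than $2^{k/2}$. It is also larger, by a factor of
order $k^2$, than the degree up to which the Lov\'asz local lemma provides a
solution.

In the same range we prove decay of correlations (Theorem \ref{thm:decay}) and
show that the free energy depends only on the local statistics of $H$
(Theorem \ref{thm:limit}). Under the same degree bound we estimate the logarithm
of the number of assignments that violate at most $\rho N$ clauses, for $\rho$
down to a constant doubly exponentially small in $k$ (Theorem \ref{thm:good}).
At degree $(1+\ve)k2^k\log2$ our estimator can fail (Theorem \ref{thm:sharp}).

The gain lies in the class of formulae and in the degree, and there are losses
elsewhere. The theorem of \cite{MS} holds for all $k\ge2$ and lets $\beta$ grow
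as a small power of $N$, while ours needs $k$ large and $\beta$ bounded in terms
of $k$. Like \cite{MS}, we approximate $\log Z$. For uniformly random formulae at
$\beta=\infty$, the algorithm of \cite{HLY} approximates $Z$ itself.

The proof has two parts. The difference of two marginals is a fraction, and we
expand its numerator in clusters of clauses. The random signs would make the
terms cancel in mean square, but the denominator depends on the same signs. We
therefore replace the denominator by a penalized maximum over all ways of
deleting variables, which is monotone under deletion (Lemma
\ref{lem:expansion}). We then show that this maximum rarely exceeds the true
denominator (Lemma \ref{lem:deletion}).

Several ingredients are borrowed. Mean-square cancellation in high-temperature
expansions of spin glasses goes back to \cite{ALR,FZ}. Expanding a duplicated
disordered system is the method of von Dreifus, Klein and Perez \cite{DKP}.
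He, Li and Yang \cite{HLY} also combine cancellation over signs with estimates
that are uniform under deletion of variables, which they obtain for the random
hypergraph. Adding one clause at a time is standard, see \cite{LWY,HLY}. Our
skeletons play the role of Alon's $2$-trees \cite{Alon}, and bounding a
procedure through a short record of its run is in the spirit of Moser
\cite{Moser}.

\vspace{.1in}
\noindent{\bf Organization.}
The results are stated in Section \ref{sec:results}. Section \ref{sec:lemmas}
contains the algorithm and the lemmas. Theorems \ref{thm:main} and
\ref{thm:decay} are proved in Section \ref{sec:proofs}, and Section
\ref{sec:discussion} lists open questions. The other three theorems are proved
in Appendix \ref{app}.

\section{Preliminaries and Main Results}\label{sec:results}

Logarithms are natural. Throughout, $\ve\in(0,1/2)$ is fixed, $k$ is fixed and
larger than a constant $k_0(\ve)$, and
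\[
d=(1-\ve)\,k2^k\log2,\qquad b=2^{\ve^2k/25}.
\]
``With high probability'' (whp) refers to $N\to\infty$. Running times count
operations on real numbers, and constants in $O(\cdot)$ may depend on the fixed
parameters.

\begin{thm}\label{thm:main}
Let $k\ge k_0(\ve)$ and $\beta\in[0,b]$. Let $F$ be randomly signed, where either
\begin{itemize}
\item[(a)] $H$ is any $k$-uniform hypergraph of maximum degree at most $d$, or
\item[(b)] $H$ is uniformly random, of density $\alpha\le(1-2\ve)2^k\log2$.
\end{itemize}
A deterministic algorithm computes in time $N^{1+o(1)}$ a number
$\Phi(\beta,F)$ such that, whp,
\[
|\log Z(\beta,F)-\Phi(\beta,F)|\le N(\log N)^{-1/(4k)}
\qquad\text{and}\qquad \log Z(\beta,F)\ge\ve N/2 .
\]
In particular the relative error tends to zero. In case (a) the failure
probability tends to zero uniformly in $H$. Moreover, in that case any fixed
additive error $\tau N$ can be achieved in time $O(N)$, with probability
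$1-e^{-\Omega(N)}$.
\end{thm}

For a set $K\subseteq H$ of clauses, let $Z_K$ and $\mu_K$ be the partition
function and the Boltzmann distribution on $\{0,1\}^N$ of the formula made of
these clauses. For a clause $o\notin K$ put
\[
q(o,K)=\mu_K(x_o=s_o).
\]
Two clauses are adjacent if they share a variable, and two variables are
adjacent if they share a clause. Distance and connectivity always refer to the
full hypergraph $H$. The next definition serves only to include case (b), where
degrees are unbounded.

\begin{df}
A clause is \emph{exceptional} if it contains a variable of degree larger than
$d$ in $H$, and \emph{ordinary} otherwise. A clause $o$ is \emph{$r$-tame} if
every connected set of variables $S\supseteq\partial o$ meets at most
$2^{k/2}\max(|S|,r)$ exceptional clauses.
\end{df}

In case (a), every clause is $r$-tame for every $r$.

\begin{thm}\label{thm:decay}
Let $k\ge k_0(\ve)$, $\beta\in[0,b]$, and let $r\ge k$ be an integer. Let $o$ be
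an $r$-tame clause of a fixed hypergraph $H$, let $G\subseteq H\setminus\{o\}$,
and let $G'$ consist of the clauses of $G$ within distance $r$ of $o$. Then, for
random signs,
\[
\E\,|q(o,G)-q(o,G')|\le3e^{-r}.
\]
\end{thm}

A sequence of hypergraphs \emph{converges locally} if, for each radius, the law
of the ball around a uniformly chosen variable in the factor graph converges.

\begin{thm}\label{thm:limit}
Let $k\ge k_0(\ve)$ and $\beta\in[0,b]$. Let $F_N$ be randomly signed formulae on
a locally convergent sequence of hypergraphs of maximum degree at most $d$. Then
$N^{-1}\log Z(\beta,F_N)$ converges almost surely to a constant that depends only
on $\beta$ and the local limit.
\end{thm}

Let $\Xi(t,F)$ be the number of assignments with $E(x)\le t$.

\begin{thm}\label{thm:good}
Let $k\ge k_0(\ve)$, and fix $\rho\ge e^{-b/2}$ and $\tau>0$. For a randomly
signed formula on any hypergraph of maximum degree at most $d$, a deterministic
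algorithm computes $\log\Xi(\rho N,F)$ within $\tau N$, whp, in time $O(N)$.
\end{thm}

Our algorithms use an estimator $\Phi_r$, defined in (\ref{eq:Phi}) below, which
inspects balls of radius $r$. The last result shows that its degree range cannot
be extended by a constant factor. The hypergraphs in the statement exist for
every $r$ \cite{FLSUW}.

\begin{thm}\label{thm:sharp}
Let $k\ge k_0(\ve)$, $2\log(10/\ve)\le\beta\le b$ and $r\ge k$. Suppose that all
degrees of $H$ equal $\lceil(1+\ve)k2^k\log2\rceil$ and that its factor graph has
girth larger than $4r+4$. Then, for random signs,
$\E\,\Phi_r(\beta,F)-\E\log Z(\beta,F)\ge\ve N/3$.
\end{thm}

\section{Algorithm and Key Lemmas}\label{sec:lemmas}

\subsection{Algorithm}

Put $\theta=1-e^{-\beta}$. List the clauses as $a_1,\dots,a_M$, in an order that
does not depend on the signs, and let $G_j=\{a_1,\dots,a_{j-1}\}$. Adding $a_j$
multiplies the partition function by $1-\theta q(a_j,G_j)$, so
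\begin{equation}\label{eq:telescope}
\log Z(\beta,F)=N\log2+\sum_{j=1}^M\log\big(1-\theta q(a_j,G_j)\big).
\end{equation}
For each $j$, explore the clauses within distance $r$ of $a_j$. If more than
$4^{kr}$ clauses or more than $4^{kr}$ variables are found, stop and put
$\hat q_j=0$. Otherwise let $G_j'$ be the part of $G_j$ in this ball, and compute
$\hat q_j=q(a_j,G_j')$ by enumeration. The output is
\begin{equation}\label{eq:Phi}
\Phi_r(\beta,F)=N\log2+\sum_{j=1}^M\log(1-\theta\hat q_j).
\end{equation}
The cost is $(N+M)\,2^{O(4^{kr})}$. When the ball is a tree, $q(a_j,G_j')$ is a
product of $k$ BP marginals.

\subsection{Key Lemmas}

We use the constants
\[
\delta=\frac{\ve}{10},\quad p=2^{-k},\quad p'=(1+\delta)p,\quad
\lambda=\frac{p'}{(1-\delta)k},\quad\eta=k^{-2},\quad
\sigma=2^{-7\delta k},\quad\varphi=2^{-5\delta^2k}.
\]
Thus $b=2^{4\delta^2k}$. Since $(1+\delta)(1-10\delta)\le(1-\delta)(1-8\delta)$,
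we have
\begin{equation}\label{eq:gap}
e^{\lambda d}\le2^{1-8\delta},\qquad p'd\le k\log2 .
\end{equation}
Inequalities between the constants that hold for $k\ge k_0(\ve)$ are used without
comment.

For a set $K$ of clauses and a set $B$ of variables, $K[B]$ denotes the clauses
of $K$ that meet $B$, and $K-B=K\setminus K[B]$. Let $V(K)$ be the set of
variables in $K$, and let $\deg_K(v)$ be the number of \emph{ordinary} clauses of
$K$ that contain $v$. Always $\deg_K(v)\le d$. Normalize the clause weights so
that they have mean one:
\[
w_a(x)=\frac{1-\theta\,\ind(x_a=s_a)}{1-\theta p},\qquad
W_K(\xi)=2^{-N}\sum_{x\text{ extending }\xi}\ \prod_{a\in K}w_a(x).
\]
Here $\xi$ is a partial assignment. When it is empty we write $W_K$, so that
$Z_K=2^N(1-\theta p)^{|K|}W_K$.

In the rest of this section we fix $H$, an integer $r\ge k$ and an $r$-tame clause
$o$. Let $\ell(B)$ be the least $n\ge r$ such that $B\cup\partial o$ lies in a
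connected set of at most $n$ variables. We only consider sets $B$ for which such
an $n$ exists.

\begin{lemma}\label{lem:count}
Let $n\ge r$.
\begin{itemize}
\item[(i)] A set $B$ with $\ell(B)\le n$ meets at most $2^{k/2}n$ exceptional
clauses, and at most $k2^kn$ clauses in all.
\item[(ii)] There are at most $e^{kn}$ sets $B$ with $\ell(B)\le n$.
\item[(iii)] At most $(2ek^22^k)^n$ connected sets of $n+1$ clauses contain $o$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from tameness and $d+2^{k/2}\le k2^k$. A connected set
$S\supseteq\partial o$ with $|S|\le n$ can be grown from $\partial o$ by asking of
each new neighbor whether it belongs to $S$. By (i) there are at most $k^22^kn$
questions, and at most $n$ answers are positive. So there are at most
$(ek^22^k)^n$ such sets, each with at most $2^n$ subsets. This gives (ii). For
(iii), grow the set of clauses in the same way. Its variables form a set with
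$\ell\le2kn$, so there are at most $2k^22^kn$ questions.
\end{proof}

Say that a clause $a$ is \emph{covered} by a set $A$ of variables if
$|\da\setminus A|<\delta k$. For a family $\cE$ of ordinary clauses, counting
incidences gives
\begin{equation}\label{eq:cover}
p'\,\#\{a\in\cE:\ a\text{ is covered by }A\}\le\lambda\sum_{v\in A}\deg_\cE(v).
\end{equation}
The \emph{skeleton} $T$ of a family $\cT$ of clauses, relative to a set $P$ of
variables, is obtained as follows. Scan $\cT$ in a fixed order, and keep a clause
if it is not covered by $P$ together with the variables of the clauses already
kept. With $A=V(T)\setminus P$,
\begin{equation}\label{eq:skeleton}
|A|\ge\delta k|T|,\qquad\text{and every clause of $\cT$ is covered by }P\cup A .
\end{equation}

Define the \emph{score} of a partial assignment $\xi$ with domain $P$ by
\[
\Psi_K(\xi)=\frac{W_K(\xi)}{\prod_{v\in P}\zeta_K(v)},\qquad
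\zeta_K(v)=2^{\delta-1}e^{\lambda\deg_K(v)}\le2^{-7\delta}.
\]
The empty assignment has score $W_K$. Let $Q(K,P)=V(K[P])\setminus P$, and let
$\Lambda(K,P)$ be the largest value of $\Psi_{K-P}(\xi')$ over all $\xi'$ whose
domain, possibly empty, lies in $Q(K,P)$. The next lemma says that deleting $P$
almost always raises the best score.

\begin{lemma}\label{lem:step}
Let $K\subseteq H$ and $P\ne\emptyset$, and let $e(K,P)$ be the number of
exceptional clauses in $K[P]$. There is an event $U(K,P)$, determined by the signs
of $K$, such that
\[
\prob\big(U(K,P)\,\big|\,s_a,\ a\notin K[P]\big)\le e^{-10k|P|/\varphi}
\]
and, for every $\xi\in\{0,1\}^P$,
\begin{equation}\label{eq:step}
\log\Lambda(K,P)\ge\log\Psi_K(\xi)+\frac{\delta}{3}|P|-2p\,e(K,P)
-k|P|\,\ind(U(K,P)).
\end{equation}
\end{lemma}

\begin{proof}
Condition on the signs outside $K[P]$. Let $\cE$ be the set of ordinary clauses in
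$K[P]$, and write $Q=Q(K,P)$. The measure $\nu(y)=W_{K-P}(y)/\Lambda(K,P)$ on
$\{0,1\}^Q$ is now deterministic, and
\begin{equation}\label{eq:nu}
\nu(y_A=\xi')\le\prod_{v\in A}\zeta_{K-P}(v)
\qquad\text{for all }A\subseteq Q,\ \xi'\in\{0,1\}^A .
\end{equation}
In particular its total mass is at most one. Put
\[
C_P=\exp\Big(\lambda\sum_{v\in P}\deg_\cE(v)\Big),\qquad
X_\xi=C_P^{-1}\int\prod_{a\in\cE}w_a(\xi,y)\,d\nu(y).
\]
Bounding the weight of each exceptional clause by $e^{2p}$, we get
\[
\Psi_K(\xi)\le2^{-\delta|P|}\,e^{2p\,e(K,P)}\,\Lambda(K,P)\,X_\xi .
\]
Let $U(K,P)$ be the event that $X_\xi>2^{\delta|P|/2}$ for some $\xi$. Since
always $X_\xi\le e^{p'd|P|}\le2^{k|P|}$, inequality (\ref{eq:step}) follows.

To bound the probability, let $m=\lfloor2^{6\delta^2k}\rfloor$. We claim that for
any lists $L_a\subseteq\{0,1\}^\da$ of size at most $m$,
\begin{equation}\label{eq:list}
\int\prod_{a\in\cE}\big(1+p'\,\ind((\xi,y)_a\in L_a)\big)\,d\nu(y)
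\le C_P\,2^{\delta|P|/4}.
\end{equation}
Expand the product as a sum over $\cT\subseteq\cE$, and group the terms by their
skeleton $T$ relative to $P$. Let $A=V(T)\setminus P$. By (\ref{eq:nu}), the
conditions imposed by $T$ have measure at most
$m^{|T|}\prod_{v\in A}\zeta_{K-P}(v)$. By (\ref{eq:cover}) and
(\ref{eq:skeleton}), the sum of $(p')^{|\cT\setminus T|}$ over the group is at
most $C_P\prod_{v\in A}e^{\lambda\deg_\cE(v)}$. Now
$\zeta_{K-P}(v)e^{\lambda\deg_\cE(v)}=\zeta_K(v)\le2^{-7\delta}$. Hence the left
side of (\ref{eq:list}) is at most
\[
C_P\sum_{T\subseteq\cE}\big(p'm\,2^{-7\delta^2k}\big)^{|T|}
\le C_P\exp\big(p'd|P|\,2^{-\delta^2k}\big),
\]
which proves the claim.

Suppose that assignments $x^1,\dots,x^m$ show $j$ distinct patterns on $\da$.
Then
\[
\E\prod_{l=1}^mw_a(x^l)\le\frac{1-j\theta p}{(1-\theta p)^m}
\le(1-\theta p)^{j-m}
\le\prod_{l=1}^m\Big(1+p'\,\ind\big(x^l_a\in\{x^1_a,\dots,x^{l-1}_a\}\big)\Big).
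\]
Write $\E X_\xi^m$ as an integral over $m$ copies of $y$, use this bound, and
integrate the copies from last to first by (\ref{eq:list}). The result is
$\E X_\xi^m\le2^{m\delta|P|/4}$. Markov's inequality and a union bound over $\xi$
give probability at most $2^{|P|(1-m\delta/4)}\le e^{-10k|P|/\varphi}$.
\end{proof}

\begin{lemma}\label{lem:deletion}
Let $\beta\in[0,b]$ and $G\subseteq H$. With probability at least $1-e^{-r}$,
\[
W_{G-B}\le e^{\eta\ell(B)}\,W_G\qquad\text{for all }B .
\]
\end{lemma}

\begin{proof}
For each $B$ we run a procedure that puts the clauses of $G[B]$ back, at the price
of deleting another set $R$ of variables. For the worst $B$, the set $R$ will be
so small that its clauses can be restored by Jensen's inequality.

\vspace{.05in}
\noindent\emph{The procedure.}
Call a clause $a$ \emph{heavy} for $K$ if $\mu_K(x_a=t)>\sigma$ for some pattern
$t$. This depends only on the signs of $K$. The state of the procedure is a pair
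$(K,R)$ such that no clause of $K$ meets $R$. Initially $K=G-B$ and $R=\emptyset$.

A \emph{purge} starts from a clause $a\notin K$ that is heavy for $K$, with
pattern $t$. Put $P=\da\setminus R$ and $\xi=t_P$. The variables of $R$ are free
under $\mu_K$, so
\[
\mu_K(x_P=\xi)>2^{k-|P|}\sigma\ge2^{-7\delta|P|}.
\]
Hence $P\neq\emptyset$ and $\Psi_K(\xi)\ge W_K$. Now repeat the following
\emph{step} until $P$ is empty: take an assignment $\xi'$ that attains
$\Lambda(K,P)$, breaking ties by a fixed rule; replace $(K,R)$ by
$(K-P,R\cup P)$; replace $\xi$ by $\xi'$ and $P$ by its domain. A step is
\emph{unlucky} if $U(K,P)$ holds. The first score of a purge is at least the
initial $W_K$, and its last score equals the final $W_K$. So a purge raises
$\log W_K$ by at least the sum, over its steps, of the last three terms of
(\ref{eq:step}).

The procedure has two phases.
\begin{enumerate}
\item Go through $G[B]$ in a fixed order. Skip a clause if it meets $R$. Otherwise,
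start a purge from it if it is heavy for $K$, and insert it into $K$ if it is not.
At the end $K=G-R$.
\item While more than $p\,|G[R]|$ clauses of $G[R]$ are heavy for $K$, choose one
of the heavy ones uniformly at random and start a purge from it. This keeps
$K=G-R$.
\end{enumerate}
Every step adds new variables to $R$, so the procedure ends. Let $n=\ell(B)$, and
let $n'=n+|R|$ for the final $R$. Each deleted variable shares a clause with a
variable of $B$ or with a variable deleted earlier. Therefore
$\ell(B\cup R)\le n'$. We need three estimates.

\vspace{.05in}
\noindent\emph{(A) With probability at least $1-e^{-5kn}$, the insertions lower
$\log W_K$ by at most $10k\sqrt\sigma\,n$ in total.}
When a clause $a$ is inserted, its signs have not yet been inspected. Given the
past, $q=q(a,K)$ therefore has mean $p$ and lies in $[0,\sigma]$. The decrease of
$\log W_K$ is
\[
L=\log\frac{1-\theta p}{1-\theta q}\le\theta q+q^2-\theta p .
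\]
Apply $e^z\le1+z+z^2$ to $z=(\theta q+q^2)/\sqrt\sigma\le1$, and use
$\E q^2\le\sigma p$. This gives $\E\,e^{L/\sqrt\sigma}\le e^{5p}$, conditionally
on the past. There are at most $k2^kn$ insertions, so (A) follows from Markov's
inequality.

\vspace{.05in}
\noindent\emph{(B) With probability at least $1-e^{-5kn}$, the unlucky steps delete
at most $\varphi n'$ variables.}
The \emph{record} of a run lists, in order, the clauses chosen in phase 2 and the
answers to the following questions. In phase 1: does a purge start at this clause?
In phase 2: does another purge start? In a step, for each $v\in Q(K,P)$: is $v$ in
the next set $P$? A record $h$ determines the successive pairs $(K_i,P_i)$ of the
steps, without reference to the signs. In the same way, each initial part of a
record determines what is asked or chosen next.

Let $\pi(h)$ be the product of a factor $4^{-k}$ for each positive answer,
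$1-4^{-k}$ for each negative answer, and $1/|G[R]|$ for each choice, with $R$ taken
at the time of that choice. These are the probabilities of distinct leaves of a
decision tree, so $\sum_h\pi(h)\le1$. Each positive answer accounts for at least
one new variable of $R$. Thus there are at most $|R|$ positive answers and at most
$|R|$ choices. The families $K_i[P_i]$ are disjoint subsets of $G[R]$, so by
Lemma \ref{lem:count}(i) there are at most $2k^22^kn'$ questions. Finally, each
actual choice has probability at most $1/(p|G[R]|)$. Whatever the signs are, the
record therefore equals $h$ with probability at most
\begin{equation}\label{eq:record}
\pi(h)\,4^{k|R|}\,2^{n'}\,2^{k|R|}\le\pi(h)\,2^{(3k+1)n'}.
\end{equation}

Fix $h$ and a set $I$ of its steps. For $j>i$, no clause of $K_j$ meets $P_i$, so
$U(K_j,P_j)$ does not depend on the signs of $K_i[P_i]$. Apply Lemma
\ref{lem:step} to the earliest step of $I$, then to the next one, and so on. This
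gives
\[
\prob\Big(\bigcap_{i\in I}U(K_i,P_i)\Big)
\le\exp\Big(-\frac{10k}{\varphi}\sum_{i\in I}|P_i|\Big).
\]
There are at most $2^{n'}$ sets $I$. By (\ref{eq:record}), estimate (B) fails with
probability at most
$\sum_h\pi(h)\,2^{(3k+2)n'}e^{-10kn'}\le e^{-5kn}$, where $n'\ge n$ depends on $h$.

\vspace{.05in}
\noindent\emph{(C) For any fixed set $R'$, with probability at least
$1-e^{-5k\ell(R')}$,}
\[
\sum_{a\in G[R']\text{ not heavy for }G-R'}q(a,G-R')
\le2p\,|G[R']|+5k\sigma\,\ell(R').
\]
Indeed, given the signs of $G-R'$, the terms are independent, have mean $p$ and lie
in $[0,\sigma]$. Each satisfies $\E\,e^{q/\sigma}\le e^{2p/\sigma}$, and Markov's
inequality applies.

\vspace{.05in}
\noindent\emph{Conclusion.}
By Lemma \ref{lem:count}(ii), the three estimates hold for all $B$ and $R'$, except
with probability at most $\sum_{n\ge r}3e^{-4kn}\le e^{-r}$. Suppose that they
hold. Choose $B$ to maximize $e^{-\eta\ell(B)}W_{G-B}$, and consider its run. By
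maximality, (\ref{eq:step}), (A), (B) and Lemma \ref{lem:count}(i),
\begin{equation}\label{eq:sandwich}
\eta|R|\ \ge\ \log\frac{W_{G-R}}{W_{G-B}}
\ \ge\ \frac\delta3|R|-2p\,2^{k/2}n'-k\varphi n'-10k\sqrt\sigma\,n
\ \ge\ \frac\delta3|R|-2k\varphi n' .
\end{equation}
Hence $|R|\le k^2\varphi n$ and $n'\le2n$. It follows that
$p|G[R]|\le k|R|+2^{-k/2}n'\le2k^3\varphi n$.

When phase 2 ends, at most $p|G[R]|$ clauses of $G[R]$ are heavy. Since
$\log w_a(x)\ge-\beta\,\ind(x_a=s_a)$, Jensen's inequality and (C) give
\[
\log\frac{W_G}{W_{G-R}}\ge-\beta\sum_{a\in G[R]}q(a,G-R)
\ge-\beta\big(3p|G[R]|+5k\sigma n'\big)\ge-7\beta k^3\varphi n .
\]
Add the lower bound in (\ref{eq:sandwich}), and recall that
$b\varphi=2^{-\delta^2k}$. We obtain
\[
\log\frac{W_G}{W_{G-B}}\ge-(4k+7bk^3)\varphi n\ge-\eta n .
\]
Since $B$ was a maximizer, the lemma follows.
\end{proof}

Now let $G$ and $G'$ be as in Theorem \ref{thm:decay}, and define
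\[
D_K(B)=\max_{B'\supseteq B}e^{-\eta\ell(B')}W_{K-B'},\qquad
D(B)=D_G(B)\,D_{G'}(B).
\]
Three properties are immediate. First, $D(B)$ does not increase when $B$ grows.
Second, it does not depend on the signs of the clauses that meet $B$. Third,
$D(B)\ge e^{-2\eta\ell(B)}W_{G-B}W_{G'-B}$.

\begin{lemma}\label{lem:expansion}
Let $Y=W_GW_{G'}\big(q(o,G)-q(o,G')\big)$. For every finite $\beta\ge0$,
\[
\E\big[Y^2/D(\partial o)^2\big]\le e^{-2r}.
\]
\end{lemma}

\begin{proof}
Write $\Av$ for the average over independent uniform assignments. Put
$\omega_a(x,x')=w_a(x)w_a(x')$ for $a\in G'$, and $\omega_a(x,x')=w_a(x)$ for
$a\in G\setminus G'$. Then
\[
Y=\Av\Big[g_0\prod_{a\in G}\omega_a\Big],\qquad
g_0(x,x')=\ind(x_o=s_o)-\ind(x'_o=s_o).
\]
Let $\bar p=p(1-p)^{-4}$. Separating $\omega_a$ into its mean over $s_a$ and a
centered part $h_a$, we have
\[
\omega_a=c_a+\kappa_a\,\ind(x_a=x'_a)+h_a,\qquad
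0\le c_a\le1,\quad0\le\kappa_a\le\bar p .
\]
Here $c_a=(1-2\theta p)/(1-\theta p)^2$ and $\kappa_a=\theta^2p/(1-\theta p)^2$ if
$a\in G'$, while $c_a=1$ and $\kappa_a=0$ otherwise. In both cases $\omega_a$ is a
constant, at most $(1-p)^{-2}$, times $1-\chi$, where $\chi\in[0,1]$ vanishes
unless $s_a\in\{x_a,x'_a\}$. Therefore
\begin{equation}\label{eq:covariance}
\big|\E\,h_a(x^1,x^2)h_a(x^3,x^4)\big|\le\bar p\,(J_a+4p),\qquad
J_a=\big|\{x^1_a,x^2_a\}\cap\{x^3_a,x^4_a\}\big| .
\end{equation}

\vspace{.05in}
\noindent\emph{The expansion.}
We build a finite tree whose nodes are triples $(S,K,g)$. Here $S$ is a set of
variables, $K\subseteq G$ is the set of clauses not yet processed, and $g$ is a
function of $(x_S,x'_S)$ that does not depend on the signs of $K$. The
\emph{value} of the node is
\[
\E\Big[\Big(\Av\Big[g\prod_{a\in K}\omega_a\Big]\Big)^2\Big/D(S)^2\Big].
\]
The root is $(\partial o,G,g_0)$. A node is a leaf if $K[S]=\emptyset$. Otherwise
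we process the first clause $a\in K[S]$, which creates three children:
\begin{align*}
\text{closed: }&(S,\ K\setminus\{a\},\ g),\\
\text{paired: }&(S\cup\da,\ K\setminus\{a\},\ g\,\ind(x_a=x'_a)),\\
\text{centered: }&(S\cup\da,\ K\setminus\{a\},\ g\,h_a).
\end{align*}
In the last two children we call $a$ \emph{open}. Since $D(S)$ does not depend on
$s_a$, averaging over $s_a$ removes the cross terms that involve $h_a$. For the
other two terms use $(u+v)^2\le(1+z)(u^2+v^2/z)$. Since also
$D(S)\ge D(S\cup\da)$, the values satisfy, for any $z>0$,
\begin{equation}\label{eq:branch}
\text{parent}\le(1+z)\Big(\text{closed}+\frac{\bar p^{\,2}}{z}\,\text{paired}
+\text{centered}\Big).
\end{equation}
To choose $z$, we keep along each branch a set $\gamma_2$ of \emph{marked} clauses,
initially empty, and put $A_2=V(\gamma_2)$. If $a$ is covered by $A_2$, take
$z=\bar p$. If not, take $z=\bar p/k^3$, and mark $a$ in the paired child. Then
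$|A_2|\ge\delta k|\gamma_2|$ at all times.

Consider a leaf, with set $\gamma$ of open clauses. The set $\gamma\cup\{o\}$ is
connected, $S=V(\gamma\cup\{o\})$, and $K=G-S$. The average factorizes as
$\Av[g]\,W_{G-S}W_{G'-S}$, so the value of the leaf is at most
$e^{4\eta\ell(S)}\,\E(\Av g)^2$. If $\gamma\subseteq G'$, then $g$ changes sign
when $x$ and $x'$ are exchanged, and the value is zero. We may therefore assume
that $\gamma$ contains a clause at distance more than $r$ from $o$. In that case
$\ell(S)\le k(|\gamma|+1)$.

Let $\cov(A)$ be the number of clauses of $H$ covered by $A$. All processed clauses
meet $S$. By Lemma \ref{lem:count}(i), the product of the factors $1+z$ along the
branch is at most $\exp\big(p'\cov(A_2)+2\eta\ell(S)\big)$.

Write $\E(\Av g)^2$ as an average over four assignments $x^1,\dots,x^4$, and put
\[
I_{a,l}=\ind\big(x^l_a\in\{x^1_a,\dots,x^{l-1}_a\}\big),\qquad l=2,3,4 .
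\]
Together with its coefficient in (\ref{eq:branch}), a marked clause contributes a
factor of at most $k^3\bar p\,I_{a,2}$. An unmarked paired clause contributes at
most $\bar p\,\ind(x^3_a=x^4_a)$, and a centered clause contributes at most
(\ref{eq:covariance}). The last two possibilities combine through the identity
\[
J_a+\ind(x^3_a=x^4_a)=I_{a,3}+I_{a,4}.
\]
A leaf is determined by $\gamma$ and by the way each clause of $\gamma$ was opened.
Since $\bar p\,e^{6/k}\le p'$, summing over the leaves gives
\begin{equation}\label{eq:clusters}
\E\frac{Y^2}{D(\partial o)^2}\le2\sum
(p')^{|\gamma|}(4p)^{|\gamma_1|}k^{3|\gamma_2|}\,e^{p'\cov(A_2)}\,
\Av\prod_{l=2}^4\prod_{a\in\gamma_l}I_{a,l}.
\end{equation}
The sum is over disjoint sets $\gamma_1,\dots,\gamma_4$ with union $\gamma$, such
that $\gamma\cup\{o\}$ is connected, $\gamma$ contains a clause at distance more
than $r$ from $o$, and $|A_2|\ge\delta k|\gamma_2|$. We call $l$ the color of the
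clauses in $\gamma_l$.

\vspace{.05in}
\noindent\emph{Summing over clusters.}
Put $T_1=\gamma_1$ and $T_2=\gamma_2$. For $l=3,4$, let $T_l$ be the skeleton of
$\gamma_l$ relative to $\emptyset$, and let $A_l=V(T_l)$. Let $T=\bigcup_lT_l$.
Every clause of $\gamma$ meets a clause of $T$, so $T\cup\{o\}$ is a dominating set
of the connected graph $\gamma\cup\{o\}$. If a dominating set of a connected graph
is not connected, two of its components can be joined by adding at most two
vertices. We can therefore choose a connected set $\Gamma$ with
$T\cup\{o\}\subseteq\Gamma\subseteq\gamma\cup\{o\}$ and $n:=|\Gamma|-1\le3|T|$.
It contains a clause at distance at least $r$ from $o$, so $n\ge r$.

Group the terms of (\ref{eq:clusters}) according to $\Gamma$, the colors of its
clauses, and the subset $T$. There are at most $8^n$ groups for each $\Gamma$. In a
given group, every clause of $\gamma\setminus\Gamma$ has a color $l\in\{3,4\}$ and
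is covered by $A_l$. Summing over these clauses gives a factor of at most
$\exp(p'\cov(A_3)+p'\cov(A_4))$. Averaging over $x^4$, $x^3$ and $x^2$ in turn,
\[
\Av\prod_{l=2}^4\prod_{a\in T_l}I_{a,l}\le\prod_{l=2}^43^{|T_l|}2^{-|A_l|}.
\]
By (\ref{eq:cover}) and (\ref{eq:gap}), the ordinary clauses contribute at most
$2^{(1-8\delta)|A_l|}$ to $e^{p'\cov(A_l)}$. At most $2^{k/2}k(n+1)$ exceptional
clauses meet $V(\Gamma)$, and they contribute at most $2^n$ for the three colors
together. Since $|A_l|\ge\delta k|T_l|$ for $l\ge2$, and
$4p\le2^{-8\delta^2k}$, the total of the group is at most
\[
(2p')^n\big(3k^32^{-8\delta^2k}\big)^{|T|}
\le(2p')^n\big(3k^32^{-8\delta^2k}\big)^{n/3}.
\]
By Lemma \ref{lem:count}(iii), the right side of (\ref{eq:clusters}) is at most
$2\sum_{n\ge r}\big(Ck^32^{-8\delta^2k/3}\big)^n$, with $C$ an absolute constant.
This is at most $e^{-2r}$.
\end{proof}

The last lemma is needed only in case (b).

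\begin{lemma}\label{lem:tame}
Let $H$ be uniformly random, of density $\alpha\le(1-2\ve)2^k\log2$, and let
$r\ge k$. A given clause $o$ is $r$-tame with probability at least $1-e^{-r}$.
\end{lemma}

\begin{proof}
Suppose that $S$ violates tameness, and put $n=\max(|S|,r)$. Consider the variables
of degree larger than $d$ that lie in clauses meeting $S$. Let $J$ consist of all
of them, or of $n$ of them if there are more. The total degree of $J$ is at least
$L=\max(d|J|,2^{k/2}n)$. Moreover $J\subseteq V(\Gamma)$ for some connected set
$\Gamma\ni o$ of at most $2n$ clauses.

A random clause meets a given one with probability at most $k^2/N$. Counting
spanning trees, the expected number of connected sets of $t$ clauses that contain
$o$ is at most $(ek^2\alpha)^{t-1}$. So the expected number of pairs $(\Gamma,J)$
with $|\Gamma|\le2n$ and $J\subseteq V(\Gamma)$ is at most $e^{3kn}$.

Given such a pair, $\sum_{a\notin\Gamma}|\da\cap J|$ is a sum of independent terms
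in $[0,k]$, with mean at most $k\alpha|J|\le(1-\ve)L$. It would have to be at least
$L-2kn\ge(1-\ve/2)L$. By Bernstein's inequality this has probability at most
$\exp(-\ve^2L/(8k))\le e^{-4kn}$. Now sum over $n\ge r$.
\end{proof}

\section{Proofs of Theorems}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:decay}}

Apply Lemma \ref{lem:deletion} to $G$ and to $G'$. With probability at least
$1-2e^{-r}$, we have $D(\partial o)\le W_GW_{G'}$, and hence
$|q(o,G)-q(o,G')|\le|Y|/D(\partial o)$. By Lemma \ref{lem:expansion}, the right
side has mean at most $e^{-r}$. On the remaining event the difference is at most
one. \qed

\subsection{Proof of Theorem \ref{thm:main}}

If $a_j$ is $r$-tame, then repeated use of Lemma \ref{lem:count}(i) shows that its
ball of radius $r$ has at most $r(k^22^k)^r\le4^{kr}$ clauses, and at most as many
variables. So $\hat q_j=q(a_j,G_j')$. On $[0,1]$, the function
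$z\mapsto\log(1-\theta z)$ is $e^\beta$-Lipschitz and takes values in $[-\beta,0]$.
Compare (\ref{eq:telescope}) with (\ref{eq:Phi}), using Theorem \ref{thm:decay}
conditionally on $H$, and Lemma \ref{lem:tame} in case (b). This gives
\begin{equation}\label{eq:error}
\E\,|\log Z(\beta,F)-\Phi_r(\beta,F)|\le(3e^\beta+\beta)\,e^{-r}M,
\qquad M\le2^kN .
\end{equation}
Let $\Phi=\Phi_r$ with $r=\max\{k,\lfloor(4k)^{-1}\log_2\log_2N\rfloor\}$. For large
$N$ we have $4^{kr}\le\sqrt{\log_2N}$, so the time is $N^{1+o(1)}$. Also
$e^{-r}=O\big((\log N)^{-1/(4k\log2)}\big)$. Since $\log2<1$, Markov's inequality
gives the stated error bound.

For error $\tau N$ in case (a), choose a constant $r$ for which (\ref{eq:error}) is
at most $\tau N/2$. Changing one pattern $s_a$ changes $\log Z-\Phi_r$ by a bounded
amount. The bounded differences inequality then gives failure probability
$e^{-\Omega(N)}$.

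It remains to bound $\log Z$ from below. In case (a), let $S$ be the set of
variables of a component of $H$ that has at least one clause. Apply Lemma
\ref{lem:deletion} with $o\in H[S]$, $G=H[S]$, $B=S$ and $r=|S|\ge k$. It shows that
$\log W_{H[S]}\ge-\eta|S|$ with probability at least $1-e^{-k}$. In any event,
Jensen's inequality gives $\log W_{H[S]}\ge-\beta p|H[S]|\ge-b|S|$. Summing over
components,
\[
\E\log Z\ge N\log2+M\log(1-p)-(\eta+be^{-k})N\ge\tfrac23\ve N .
\]
In case (b), apply this to the ordinary clauses. Each exceptional clause lowers
$\log Z$ by at most $b$. By Chernoff's bound, a given clause is exceptional with
probability at most $8^{-k}$. So $\E\log Z\ge\frac35\ve N$. In both cases,
resampling one clause changes $\log Z$ by at most $\beta$, and bounded differences
give $\log Z\ge\ve N/2$ whp. \qed

\section{Discussion and Future Work}\label{sec:discussion}

For large $k$ and $\beta\le b$, random signs make the free energy a local quantity
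on every hypergraph of maximum degree at most $(1-\ve)k2^k\log2$. The natural next
question is whether the bound on $\beta$ can be removed. In the proof of Theorem
\ref{thm:decay} it is used only in the last step of Lemma \ref{lem:deletion}. At
$\beta=\infty$ some further hypothesis or a different formulation is needed. For
example, a union of disjoint $k$-sets, each carrying $2^k$ clauses, is
unsatisfiable whp.

We also leave open whether $Z$ itself can be approximated in polynomial time in
this model. Finally, Theorem \ref{thm:sharp} concerns only the estimator $\Phi_r$,
and does not rule out other algorithms at larger degrees.

\appendix
\section{Proofs of Theorems \ref{thm:limit}, \ref{thm:good} and
\ref{thm:sharp}}\label{app}

For the first two proofs, let $H$ have maximum degree at most $d$, and put
\[
u(\beta)=\sum_{a\in H}\E\,\mu_H(x_a=s_a)=-\frac{\partial}{\partial\beta}\,\E\log Z(\beta,F).
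\]
We have $\mu_H(x_a=s_a)=e^{-\beta}q/(1-\theta q)$ with $q=q(a,H\setminus\{a\})$, and
this is an $e^\beta$-Lipschitz function of $q$. Define $u_r(\beta)$ like
$u(\beta)$, but compute the term of $a$ in the ball of radius $r$ around $a$. By
Theorem \ref{thm:decay},
\begin{equation}\label{eq:energy}
|u(\beta)-u_r(\beta)|\le3e^{b-r}\,2^kN\qquad\text{for all }\beta\in[0,b].
\end{equation}
Also, by bounded differences,
\begin{equation}\label{eq:conc}
\prob\big(|\log Z-\E\log Z|>N^{2/3}\big)\le e^{-\Omega(N^{1/3})},
\end{equation}
uniformly in $H$ and $\beta\in[0,b]$.

\vspace{.1in}
\noindent{\bf Proof of Theorem \ref{thm:limit}.}
Divide the term of each clause equally among its variables. Then $u_r(\beta)/N$ is
the average, over the variables, of a bounded function of a ball of fixed radius.
So it converges, to a value determined by the local limit. By (\ref{eq:energy}) the
same holds for $u(\beta)/N$. By bounded convergence it holds for
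$N^{-1}\E\log Z=\log2-N^{-1}\int_0^\beta u$. Almost sure convergence follows from
(\ref{eq:conc}) and the Borel--Cantelli lemma. \qed

\vspace{.1in}
\noindent{\bf Proof of Theorem \ref{thm:good}.}
We first bound $u(b)$. Apply Lemma \ref{lem:deletion} with $\beta=b$, $G=H$, $o=a$,
$B=\da$ and $r=\lceil b\rceil$. With probability at least $1-e^{-b}$,
\[
\mu_H(x_a=s_a)\le e^{-b}\,\frac{Z_{H-\da}}{Z_H}\le e^{-b}(1-p)^{-kd}e^{\eta r}
\le e^{-b+k^2+\eta r}.
\]
Hence $u(b)\le\frac12e^{-b/2}N\le\rho N/2$.

Each term of $u_r$ is $4^{kr}$-Lipschitz in $\beta$. By (\ref{eq:energy}), the
functions $u/N$ are therefore equicontinuous on $[0,b]$, uniformly in $H$. Fix
$t\in(0,\min(\rho,1)/4)$. Choose $h\in(0,t]$, independently of $H$, so that $u$
varies by at most $tN/2$ on intervals of length $h$. Let $\beta_*$ be the least
$\beta\ge h$ with $u(\beta)\le(\rho-t)N$. Then $\beta_*\le b-h$.

Write $Z(\beta)=Z(\beta,F)$, and let $\mu$ be the Boltzmann distribution at
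$\beta_*$. By (\ref{eq:conc}), whp,
\[
\mu(E>\rho N)\le e^{-h\rho N}\,\frac{Z(\beta_*-h)}{Z(\beta_*)}\le e^{-htN/2+o(N)}.
\]
If $\beta_*=h$, this gives $\Xi(\rho N,F)\ge Z(\beta_*)/2$. If $\beta_*>h$, then
$u(\beta_*)=(\rho-t)N$, and whp also
\[
\mu(E<(\rho-2t)N)\le e^{h(\rho-2t)N}\,\frac{Z(\beta_*+h)}{Z(\beta_*)}
\le e^{-htN/2+o(N)}.
\]
In that case $\Xi(\rho N,F)\ge\frac12Z(\beta_*)e^{\beta_*(\rho-2t)N}$. On the other
hand, $\Xi(\rho N,F)\le Z(\beta)e^{\beta\rho N}$ for every $\beta\ge0$. So, whp,
\[
0\le\min_{0\le\beta\le b}\big(\log Z(\beta)+\beta\rho N\big)-\log\Xi(\rho N,F)
\le(2b+\rho)\,tN+1 .
\]
Here $t$ is arbitrarily small, and the function being minimized is $O(N)$-Lipschitz.
It thus suffices to minimize $\Phi_r(\beta,F)+\beta\rho N$ over a fine enough fixed
grid in $[0,b]$, with $r$ a large enough constant. \qed

\vspace{.1in}
\noindent{\bf Proof of Theorem \ref{thm:sharp}.}
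Let $d_+$ be the common degree. Take a finite randomly signed tree formula with
degrees at most $d_+$, and let $h$ be the log-odds of its root variable. We show by
induction on the depth that $\E h^2\le1$. Note that this bound implies
$\E\pi^2\le5/16$ for the probability $\pi=\frac12(1\pm\tanh(h/2))$ that the root
takes an independent uniform value.

The log-odds $h$ is a sum of one term for each clause at the root, and these terms
carry independent uniform signs. The absolute value of a term is
$-\log(1-\theta\pi_1\cdots\pi_{k-1})\le\beta\,\pi_1\cdots\pi_{k-1}$, where the
$\pi_i$ are independent and come from subtrees. So
$\E h^2\le d_+\beta^2(5/16)^{k-1}\le1$, which completes the induction.

All balls of radius $r$ are trees. Hence $q=q(a_j,G_j')$ satisfies $\E q=p$ and
$\E q^2\le(5/16)^k=p(5/8)^k$. We have $\hat q_j\le q$ and
$-\log(1-\theta q)\le q+\beta q^2$. With $A=pM/N=(1+\ve)\log2+o_k(1)$, this gives
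\[
N^{-1}\E\,\Phi_r\ge\log2-A\big(1+\beta(5/8)^k\big).
\]
On the other hand $Z(\beta,F)\le Z(\beta/2,F)^2$. By Jensen's inequality,
\[
N^{-1}\E\log Z(\beta,F)\le2\big(\log2-A(1-e^{-\beta/2})\big).
\]
The difference is at least $\ve\log2-2Ae^{-\beta/2}-o_k(1)$. Since $A\le1.1$ and
$e^{-\beta/2}\le\ve/10$, it is at least $\ve/3$. \qed

\end{document}
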